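# Bounding the Distance to Consensus by the Most Conflicting Pair of Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the most conflicting pair of candidates reveals about a whole election with $m$ candidates and complete strict rankings. Suppose that each pair, taken alone, can be made non-conflicting with at most $K$ swaps of adjacent candidates; that is, the winning score of the MaxSwap rule is at most $K$. We prove that $m(H_m-1)K$ swaps then suffice to make all votes identical, and that $2(H_m-1)K$ swaps suffice to put one candidate on top of every vote, where $H_m$ is the harmonic number. When the number of voters is unrestricted, both factors are optimal for every $m$, and for the second problem we find the entire trade-off curve. For the first problem, we also determine the optimal factor asymptotically for MaxSum, and within a factor of two for MaxNash and MaxPolar.

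## 1 Introduction

A group that is not badly divided over any two options might be expected to be close to agreement. Imagine a mediator who collects rankings of proposals, finds the two proposals that split the participants the most, and sees that even this dispute is mild. Can she conclude that the rankings are nearly the same, or at least that some proposal is ranked high on average? Many mild disputes could add up to a large disagreement, and settling one of them can aggravate another.

The *conflictual voting rules* of Delemazure et al. [2024] make this question precise. Their MaxSwap rule selects a pair of candidates that needs the most swaps of adjacent candidates before all voters order it in the same way. Two classical quantities are measured in the same unit. The number of swaps needed to make all votes identical is the Kemeny score [Kemeny, 1959]. The number needed to put a candidate first in all votes is smallest for the Borda winners [Farkas and Nitzan, 1979]. We want to know how large these two quantities can be, given the score of the most conflicting pair.

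Disagreement in elections has been measured for whole profiles [Faliszewski et al., 2023] and for single candidates [Colley et al., 2023; Endriss, 2026]. Ouaguenouni et al. [2026] study the information needed to compute such measures, including the conflictual scores. De et al. [2023] compare several parameters of closeness to consensus, but not these scores. We know of no earlier work that bounds the distance to consensus by the score of the most conflicting pair.

Known facts about permutations do give a bound. The distances between the inverted pairs of a permutation sum to half of its total squared displacement [Sack and Úlfarsson, 2012], and the number of inversions is at most the total displacement [Diaconis and Graham, 1977]. Suppose that every pair needs at most $\varepsilon m$ swaps per voter. By the Cauchy–Schwarz inequality, the election then needs at most $\sqrt{\varepsilon}\,m^2$ swaps per voter. We show that, for small $\varepsilon$ and large $m$, the correct answer is about $\varepsilon\ln(1/\varepsilon)\,m^2$.

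| Rule | Lower bound | Upper bound | Growth |
|---|---|---|---|
| MaxSwap | $Z_1$ | $Z_1$ | exactly $m(H_m-1)$ |
| MaxSum | $Z_1/2$ | $(Z_1+9m)/2$ | $\frac12 m\ln m+O(m)$ |
| MaxNash | $Z_2$ | $2Z_2$ | $\Theta(m)$ |
| $p$-MaxPolar | $Z_p$ | $2Z_p$ | linear if and only if $p>1$ |

*Table 1: Worst-case ratio of the Kemeny score to the winning score, over all numbers of voters. Scores are normalized as in Section 2, and $Z_p=\sum_{d=1}^{m-1}(m-d)/d^p$.*

**Our Contributions.** In Section 3 we prove that the Kemeny score is at most $m(H_m-1)$ times the winning MaxSwap score, and that this factor is attained for every $m$. We also show how the bound improves when conflict is high or voters are few. In Section 4 we find the worst possible average position of the Borda winner, for every $m$ and every rational bound on the MaxSwap score per voter. The same method gives a sharp bound on how much any candidate's position varies. In Section 5 we treat the other conflictual rules (see Table 1). The logarithm persists for MaxSum and disappears for MaxNash.

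## 2 Preliminaries

A profile $P$ consists of $n$ strict rankings of $m\ge2$ candidates. We write $v(i)$ for the position of candidate $i$ in vote $v$, and $\mathbb E$ for the average over voters. Let $z^+=\max(z,0)$ and $H_m=1+\frac12+\dots+\frac1m$. A distribution over rankings with rational probabilities is regarded as a profile.

Let $x_i=\mathbb E\,v(i)$. Unless stated otherwise, the candidates are named $1,\dots,m$ in *Borda order*, so that $x_1\le\dots\le x_m$. A pair $i<j$ is *inverted* in $v$ if $v(i)>v(j)$. We let $q_{ij}$ be the fraction of votes in which it is inverted, and we set

$$X_{ij}=\mathbb E\,(v(j)-v(i))^+,\qquad Y_{ij}=\mathbb E\,(v(i)-v(j))^+,\qquad B_{ij}=X_{ij}+Y_{ij}.$$

Note that $X_{ij}-Y_{ij}=x_j-x_i\ge0$. Up to factors that depend only on $n$, $m$ and the parameter $p>0$, the winning scores of the rules of Delemazure et al. [2024] are

$$
\begin{aligned}
\operatorname{Swap}(P)&=\max_{i<j}\min(X_{ij},Y_{ij})=\max_{i<j}Y_{ij},\\
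\operatorname{Sum}(P)&=\max_{i<j}\big(q_{ij}X_{ij}+(1-q_{ij})Y_{ij}\big)=\max_{i<j}\big(Y_{ij}+q_{ij}(x_j-x_i)\big),\\
\operatorname{Nash}(P)&=\max_{i<j}X_{ij}Y_{ij},\\
\operatorname{Polar}_p(P)&=\max_{i<j}\min(q_{ij},1-q_{ij})\,B_{ij}^{\,p}.
\end{aligned}
$$

In particular, $\operatorname{Swap}(P)$ is the number of swaps per voter that the most conflicting pair needs. Each score vanishes exactly when all votes are identical. We exclude such profiles whenever we take ratios.

**Definition 1 (Distances to Consensus).** $\operatorname{Kem}(P)$ is the least number of swaps that makes all votes identical, divided by $n$. $\operatorname{Win}(P)$ is the least number of swaps that puts the same candidate first in all votes, divided by $n$.

We have $\operatorname{Win}(P)=x_1-1$. Sorting every vote into the Borda order gives $\operatorname{Kem}(P)\le\sum_{i<j}q_{ij}$. Finally, $Z_p=\sum_{i<j}(j-i)^{-p}$, so $Z_1=m(H_m-1)$ and $Z_2<\pi^2m/6$.

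## 3 Distance to a Unanimous Ranking

We start with an election that needs noticeably more swaps than any of its pairs.

**Example 1.** Consider the profile $\{1\succ2\succ3,\ 2\succ1\succ3,\ 1\succ3\succ2,\ 3\succ2\succ1\}$. Every pair can be made non-conflicting with two swaps. The ranking $1\succ2\succ3$ agrees with at least half of the voters on each pair, so it is a Kemeny ranking, and reaching it takes five swaps. The ratio is $5/2=3(H_3-1)$.

### 3.1 An Inequality for Inversions

Two candidates that are far apart in the Borda order can be inverted and adjacent in a vote. MaxSwap barely notices such an inversion. Our first lemma shows that this loss is always made up for by pairs that are closer in the Borda order.

Call weights $(w_{ij})_{i<j}$ *monotone* if $w_{ij}\ge w_{ik}$ and $w_{jk}\ge w_{ik}$ whenever $i<j<k$.

**Lemma 1.** *For all monotone weights and every vote $v$,*

$$\sum_{i<j\text{ inverted}}w_{ij}\,(v(i)-v(j))\ \ge\sum_{i<j\text{ inverted}}w_{ij}\,(j-i).$$

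*Hence every profile satisfies $\sum_{i<j} w_{ij}Y_{ij}\ge\sum_{i<j} w_{ij}(j-i)q_{ij}$.*

*Proof.* For an inverted pair, $v(i)-v(j)-1$ counts the candidates between $i$ and $j$ in $v$, and $j-i-1$ counts those between them in the Borda order. The left side minus the right side is therefore a sum over triples $i<j<k$. A triple adds the weight of the pair formed by its first and last member in $v$, if that pair is inverted. It subtracts $w_{ik}$ if the pair $i<k$ is inverted. The six cases are:

| Order in $v$ | $ijk$ | $jik$ | $ikj$ | $kji$ | $jki$ | $kij$ |
|---|---|---|---|---|---|---|
| Contribution | $0$ | $0$ | $0$ | $0$ | $w_{ij}-w_{ik}$ | $w_{jk}-w_{ik}$ |

All contributions are nonnegative. Averaging over the votes gives the second claim. ∎

For constant weights, Lemma 1 is a known identity [Sack and Úlfarsson, 2012, Proposition 2.4]. Counting by triples is a classical tool in rank correlation [Durbin and Stuart, 1951].

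### 3.2 The Exact Bound

Lemma 1 is an equality for votes that cut the Borda order into intervals and reverse each interval. We build extremal profiles from such votes. The construction writes a convex function as a mixture of triangular ones, as in the usual proof of the criterion of Pólya [1949].

**Lemma 2.** *Let $f\colon\{1,\dots,m-1\}\to[0,\frac12]$ be rational-valued, nonincreasing and convex. There is a profile $P_f$ such that, for all $i<j$ and $d=j-i$,*

$$q_{ij}=f(d),\qquad Y_{ij}=d\,f(d),\qquad 0\le x_j-x_i\le d.$$

*Moreover, $\operatorname{Kem}(P_f)=\sum_{d=1}^{m-1}(m-d)f(d)$.*

*Proof.* Set $f(0)=1$ and $f(m)=f(m-1)$. The numbers $c_\ell=f(\ell-1)-2f(\ell)+f(\ell+1)$, for $1\le\ell<m$, are nonnegative. Summing these second differences twice gives

$$f(d)=f(m-1)+\sum_{\ell=1}^{m-1}\ell c_\ell\Big(1-\frac d\ell\Big)^+\qquad(0\le d\le m).$$

The case $d=0$ shows that $f(m-1)$ and the numbers $\ell c_\ell$ sum to one.

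Draw a vote as follows. With probability $f(m-1)$, reverse the whole list $1,\dots,m$. With probability $\ell c_\ell$, choose a residue $r$ modulo $\ell$ uniformly, cut the list after every $i\equiv r\pmod\ell$, and reverse each piece. In the latter case, two candidates at distance $d$ share a piece with probability $(1-d/\ell)^+$. Thus $q_{ij}=f(d)$. An inverted pair keeps its distance, so $Y_{ij}=df(d)$.

From $x_i=i+\sum_{d=1}^{m-i}f(d)-\sum_{d=1}^{i-1}f(d)$ we get $x_{i+1}-x_i=1-f(m-i)-f(i)\in[0,1]$. Finally, $1\succ\dots\succ m$ agrees with at least half of the voters on every pair, so it is a Kemeny ranking. ∎

**Theorem 1.** *Every profile satisfies*

$$\operatorname{Swap}(P)\le\operatorname{Kem}(P)\le m(H_m-1)\operatorname{Swap}(P).$$

*For every $m\ge 2$ and every rational $s\in(0,\frac12]$, some profile with $\operatorname{Swap}(P)=s$ attains the upper bound.*

*Proof.* Making the votes identical makes every pair non-conflicting, which gives the first inequality. Lemma 1 with $w_{ij}=1/(j-i)$ gives

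$$\operatorname{Kem}(P)\le\sum_{i<j}q_{ij}\le\sum_{i<j}\frac{Y_{ij}}{j-i}\le Z_1\operatorname{Swap}(P).\tag{1}$$

For tightness, apply Lemma 2 to $f(d)=s/d$. Then every $Y_{ij}$ equals $s$, and $\operatorname{Kem}(P_f)=sZ_1$. ∎

By (1), moving all voters to the Borda order already stays within the bound, so no Kemeny ranking has to be computed.

The harmonic number arises because disputes at every scale of distance can coexist without any pair accumulating them. Fewer scales are available when conflict is high or voters are few. The next theorem quantifies both effects; its proof is in Appendix A.1.

**Theorem 2.**

*(a) If $0<s\le m$ and $\operatorname{Swap}(P)\le s$, then $\operatorname{Kem}(P)\le sm\big(\ln\frac ms+\frac32\big)$. For every rational $s\in[\frac12,m]$, some profile with $\operatorname{Swap}(P)\le s$ has $\operatorname{Kem}(P)\ge sm\big(\ln\frac ms-3\big)$.*

*(b) Over profiles with $m\ge2$ candidates and $n\ge4$ voters, the maximum of $\operatorname{Kem}(P)/\operatorname{Swap}(P)$ is $\Theta(m\log\min(m,n))$.*

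## 4 Distance to a Unanimous Winner

We now ask whether an election without a strongly conflicting pair must have a candidate whom the voters rank high. Here we can give the exact answer at every level of conflict.

### 4.1 An Inequality for the Leading Candidates

Instead of tracking the Borda winner alone, we bound a weighted average of the positions of the first $k$ candidates.

**Lemma 3.** *Let $2\le k\le m$ and $w_j=1/\binom{\max(j,k)}2$. Every vote $v$ satisfies*

$$\sum_{i=1}^k\frac{k-i}{\binom k2}\,v(i)\ \le\ \frac{k+1}3+\sum_{i<j}w_j\,(v(i)-v(j))^+.$$

*Proof.* Fix $k$ and use induction on $m$. For $m=k$ equality holds, because $(v(i)-v(j))^+=v(i)-\min(v(i),v(j))$ and the minima sum to $\binom{k+1}3=\frac{k+1}3\binom k2$.

Let $m>k$. Delete candidate $m$ from $v$, and compare how much the two sides grow when it is put back. Let $T$ consist of $m$ and all candidates ranked below it, and let $t_j=|T\cap\{1,\dots,j\}|$. For $k\le\ell\le m$, define

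$$\Phi_\ell=\frac{\binom{t_\ell}2}{\binom\ell2}+\sum_{j\le\ell,\ j\notin T}w_jt_j .$$

The right side grows by $\Phi_m$. Indeed, the pairs containing $m$ contribute $w_m(1+\dots+(t_m-1))$. A term $(v(i)-v(j))^+$ with $i<j<m$ grows by one if $i\in T$ and $j\notin T$, and is otherwise unchanged.

The left side grows by $\Phi_k$. Indeed, $\binom k2\Phi_k$ counts the pairs $i<j\le k$ with $i\in T$, and there are $\sum_{i\in T,\,i\le k}(k-i)$ of them.

It remains to show that $\Phi_k\le\Phi_m$. Let $k<\ell\le m$ and $t=t_{\ell-1}\le\ell-1$. Whether or not $\ell\in T$, the identity $\binom t2+t=\binom{t+1}2$ gives

$$\Phi_\ell-\Phi_{\ell-1}=\frac{\binom{t+1}2}{\binom\ell2}-\frac{\binom t2}{\binom{\ell-1}2}=\frac{2t(\ell-1-t)}{\ell(\ell-1)(\ell-2)}\ge0 .\qquad∎$$

### 4.2 The Exact Trade-off

Each choice of $k$ in Lemma 3 yields one linear bound,

$$L_k(s)=\frac{k-2}3+s\,\big(1+2(H_m-H_k)\big),\qquad 2\le k\le m.$$

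Together, these bounds describe the worst case completely.

**Theorem 3.** *For every $m\ge2$ and every rational $s\ge0$, the maximum of $\operatorname{Win}(P)$ over profiles with $\operatorname{Swap}(P)\le s$ and any number of voters is*

$$W_m(s)=\min\Big\{\frac{m-1}2,\ L_2(s),\ \dots,\ L_m(s)\Big\}.$$

*In particular, $\operatorname{Win}(P)\le2(H_m-1)\operatorname{Swap}(P)$, and this factor is attained for every $m$.*

*Proof.* The average of the $x_i$ is $(m+1)/2$, so $\operatorname{Win}(P)\le(m-1)/2$. Now average Lemma 3 over the voters. The coefficients on the left are nonnegative and sum to one, so the left side is at least $x_1$. On the right, $Y_{ij}\le s$ and $\sum_{i<j}w_j=1+\sum_{j>k}2/j$. Hence $\operatorname{Win}(P)\le L_k(s)$.

For tightness, we construct a profile $Q_k$ for each $2\le k\le m$. Let $s_k=(k+1)/6$. Draw $J\in\{k,\dots,m\}$ so that $\Pr(J\ge j)=4s_k/j$ for $k<j\le m$. This is possible because these numbers decrease and are at most $2/3$. Then build a vote in three steps:

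1. Order the candidates $1,\dots,k$ uniformly at random.
2. For $j=k+1,\dots,J$, put $j$ at the top or at the bottom of the current list, according to an independent fair coin.
3. Append $J+1,\dots,m$ at the bottom, in this order.

Condition on $J$. For $k\le j\le J$, the distribution of the list on $1,\dots,j$ is invariant under reversal, so each of its members has expected position $(j+1)/2$ in it. In the final vote, therefore, candidates $1,\dots,J$ have expected position $(J+1)/2$, and each $j>J$ has position $j$. It follows that $1,\dots,m$ is a Borda order of $Q_k$, and that

$$\operatorname{Win}(Q_k)=\frac{\mathbb E J-1}2=\frac{k-1}2+2s_k(H_m-H_k)=L_k(s_k).$$

An insertion never changes the distance between two earlier candidates. For $i<j\le k$, the expected distance is $(k+1)/3$, so $Y_{ij}=s_k$ by symmetry. For $j>k$, the pair $i<j$ is inverted exactly when $j$ is put at the top. Its distance is then the position of $i$ in the list on $1,\dots,j-1$. Thus

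$$Y_{ij}=\frac{4s_k}j\cdot\frac12\cdot\frac j2=s_k .$$

Let $Q_1$ consist of the single vote $1\succ\dots\succ m$, and let $s_1=0$. We have $\operatorname{Win}(Q_{k-1})=L_k(s_{k-1})$ for all $2\le k\le m$. For $k=2$ both sides vanish, and for $k\ge3$ this follows from $L_k(s)-L_{k-1}(s)=\frac13-\frac{2s}k$.

Mixing $Q_{k-1}$ with $Q_k$ preserves the Borda order, and changes $x_1$ and all $Y_{ij}$ linearly. So for every rational $s\in[s_{k-1},s_k]$, some mixture $P$ has $\operatorname{Swap}(P)=s$ and $\operatorname{Win}(P)=L_k(s)$. For $s\ge s_m$, the profile $Q_m$ attains $(m-1)/2$. The last claim of the theorem is the case $k=2$, since $L_2(s)=2(H_m-1)s$. ∎

**Remark 1.** For $0<s\le m/6$, choosing $k=\max(2,\lceil6s\rceil)$ gives $W_m(s)\le s\big(3+2\ln\frac m{6s}\big)$. Since $W_m=L_k$ on $[s_{k-1},s_k]$, this is exact in the limit:

$$\lim_{m\to\infty}\frac{W_m(\varepsilon m)}m=\varepsilon\Big(3+2\ln\frac1{6\varepsilon}\Big)\qquad(0<\varepsilon\le\tfrac16).$$

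For instance, if no pair needs more than $0.01m$ swaps per voter, then the Borda winner has on average fewer than $0.087m$ candidates above it. At the other end of the curve, if all Borda scores are tied, then $\operatorname{Swap}(P)\ge(m+1)/6$. This endpoint also follows from the lower bound of Delemazure et al. [2024] on maximum discrepancy.

Lemma 3 also applies in the middle of the Borda order. It shows that a candidate whose position varies widely among the voters forces the existence of a strongly conflicting pair. The proof is in Appendix A.2.

**Proposition 1.** *In every profile, the $a$-th candidate in the Borda order satisfies*

$$\mathbb E\,|v(a)-a|\le2\,(H_a+H_{m+1-a}-2)\operatorname{Swap}(P).$$

*For all $m\ge2$ and $1\le a\le m$, equality holds in some profile with $\operatorname{Swap}(P)>0$.*

## 5 Comparison of Conflictual Rules

The four rules differ in how much disagreement can hide behind a low winning score. Suppose that a small fraction $f(d)$ of the voters inverts each pair at distance $d$, as in Lemma 2. MaxSwap scores such a pair $df(d)$. MaxSum, MaxNash and $p$-MaxPolar score it about $2df(d)$, $d^2f(d)$ and $d^pf(d)$, respectively. The next theorem, proved in Appendix A.3, shows that these profiles are close to the worst case for each rule.

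**Theorem 4.** *For every $m\ge2$ and $p>0$, with suprema taken over profiles with any number of voters,*

$$\frac{Z_1}2\le\sup_P\frac{\operatorname{Kem}(P)}{\operatorname{Sum}(P)}\le\frac{Z_1+9m}2,$$

$$Z_2\le\sup_P\frac{\operatorname{Kem}(P)}{\operatorname{Nash}(P)}\le2Z_2,\qquad Z_p\le\sup_P\frac{\operatorname{Kem}(P)}{\operatorname{Polar}_p(P)}\le2Z_p .$$

*Moreover, every profile satisfies $\operatorname{Kem}(P)\le4m\sqrt{\operatorname{Nash}(P)}$.*

The last inequality allows a comparison in equal units. $\operatorname{Swap}(P)$ is based on the minimum of $X_{ij}$ and $Y_{ij}$, and $\sqrt{\operatorname{Nash}(P)}$ on their geometric mean. The latter bounds the number of swaps per voter and candidate up to an absolute constant. By Theorems 1 and 4, neither $\operatorname{Swap}(P)$ nor $\operatorname{Sum}(P)$ does.

## 6 Conclusions and Future Work

The score of the most conflicting pair limits the disagreement in the whole election. For MaxSwap, we found the optimal factors for the distance to a unanimous ranking, the distance to a unanimous winner, and the displacement of each candidate.

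Two exact questions remain open. Theorem 1 gives the largest Kemeny score for MaxSwap scores up to $1/2$ per voter, whereas for a larger bound $s$, Theorem 2 determines it only up to an additive $O(sm)$. It would also be natural to extend Theorem 3 to committees, by asking how many swaps are needed before all voters agree on the set of their top $k$ candidates.

## References

- R. Colley, U. Grandi, C. Hidalgo, M. Macedo, and C. Navarrete. Measuring and controlling divisiveness in rank aggregation. In *Proceedings of IJCAI-2023*, pages 2616–2623, 2023.
- K. De, H. Mittal, P. Dey, and N. Misra. Parameterized aspects of distinct Kemeny rank aggregation. arXiv:2309.03517, 2023.
- T. Delemazure, Ł. Janeczko, A. Kaczmarczyk, and S. Szufa. Selecting the most conflicting pair of candidates. arXiv:2405.05870, 2024.
- P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39(2):262–268, 1977.
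- J. Durbin and A. Stuart. Inversions and rank correlation coefficients. *Journal of the Royal Statistical Society, Series B*, 13(2):303–309, 1951.
- U. Endriss. On the difficulty of measuring divisiveness under ranked preferences. arXiv:2512.24467, 2026.
- P. Faliszewski, A. Kaczmarczyk, K. Sornat, S. Szufa, and T. Wąs. Diversity, agreement, and polarization in elections. In *Proceedings of IJCAI-2023*, pages 2684–2692, 2023.
- D. Farkas and S. Nitzan. The Borda rule and Pareto stability: A comment. *Econometrica*, 47(5):1305–1306, 1979.
- J. G. Kemeny. Mathematics without numbers. *Daedalus*, 88(4):577–591, 1959.
- M. Ouaguenouni, F. Garrido-Lucero, U. Grandi, C. Hidalgo, and M. Tydrichova. Efficient elicitation of collective disagreements. arXiv:2605.19521, 2026.
- G. Pólya. Remarks on characteristic functions. In *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*, pages 115–123, 1949.
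- J. Sack and H. Úlfarsson. Refined inversion statistics on permutations. *Electronic Journal of Combinatorics*, 19(1):P29, 2012. Numbering as in arXiv:1106.1995.

## Appendix A: Missing Proofs

Unmarked sums run over pairs $i<j$, and inside them $d=j-i$. Each value of $d$ occurs for fewer than $m$ pairs.

Let $t>0$ and $u_{ij}\ge d$. We have $q_{ij}\le(1-d/t)^++q_{ij}u_{ij}/\max(t,u_{ij})$ and $\sum_{d\ge1}(1-d/t)^+\le t/2$. Therefore

$$\operatorname{Kem}(P)\le\frac{mt}2+\sum\frac{q_{ij}u_{ij}}{\max(t,u_{ij})}.\tag{2}$$

Taking $u_{ij}=d$ and applying Lemma 1 with the weights $1/\max(t,d)$ gives

$$\operatorname{Kem}(P)\le\frac{mt}2+\sum\frac{Y_{ij}}{\max(t,d)}.\tag{3}$$

Comparison with integrals shows that, for $D\ge t$,

$$\sum_{1\le d\le D}\frac1{\max(t,d)}\le1+\ln\frac Dt,\qquad\sum_{d\ge1}\frac1{\max(t,d)^2}\le\frac2t.\tag{4}$$

Finally, $B_{ij}=\mathbb E|v(i)-v(j)|$, and all votes have the same multiset of pairwise distances. So for convex $h$, Jensen's inequality gives

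$$\sum h(B_{ij})\le\sum h(d).\tag{5}$$

### A.1 Proof of Theorem 2

**Part (a).** The upper bound follows from (3) and (4) with $t=s$ and $D=m$. For the lower bound, apply Lemma 2 to $f(d)=s/(d+2s)$. Then $\operatorname{Swap}(P_f)\le s$. Since $1+2s\le4s$,

$$\operatorname{Kem}(P_f)\ge sm\sum_{d=1}^m\frac1{d+2s}-sm\ge sm\Big(\ln\frac m{1+2s}-1\Big)\ge sm\Big(\ln\frac ms-3\Big).$$

**Part (b), upper bound.** Let $s=\operatorname{Swap}(P)>0$. In a single vote, an inverted pair has distance at most $ns$. Suppose that $i<j$ is inverted in $v$. Every $c\in\{i,\dots,j\}$ then satisfies $v(i)-ns\le v(c)\le v(j)+ns$. These candidates have distinct positions, so $j-i<2ns$.

Hence $Y_{ij}=0$ for $d\ge2ns$. Applying (3) and (4) with $t=s$ and $D=2ns$ gives $\operatorname{Kem}(P)\le sm(\frac32+\ln2n)$. Together with Theorem 1, this proves the upper bound.

**Part (b), lower bound.** Let $r=\lfloor\log_2\min(m,n/2)\rfloor\ge1$. For each $\ell\in\{2,4,\dots,2^r\}$, take $2^r/\ell$ voters who reverse $\lfloor m/\ell\rfloor$ disjoint intervals of length $\ell$ in the list $1,\dots,m$. This uses fewer than $n/2$ voters. The others vote $1\succ\dots\succ m$, which is thus a Kemeny ranking. We obtain

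$$n\operatorname{Kem}(P)=\sum_\ell\frac{2^r}\ell\Big\lfloor\frac m\ell\Big\rfloor\binom\ell2\ge\sum_\ell\frac{2^r}\ell\cdot\frac m{2\ell}\cdot\frac{\ell^2}4=\frac{r\,2^rm}8 .$$

A pair at distance $d$ is inverted by at most $\sum_{\ell>d}2^r/\ell\le2^{r+1}/d$ voters, each of whom keeps it at distance $d$. So $n\operatorname{Swap}(P)\le2^{r+1}$, whether or not $1,\dots,m$ is a Borda order. The ratio is at least $rm/16$. ∎

### A.2 Proof of Proposition 1

We have $\mathbb E|v(a)-a|\le\sum_{j>a}q_{aj}+\sum_{i<a}q_{ia}$. If $a<m$, restrict each vote to the candidates $a,\dots,m$. This does not increase any $Y_{ij}$. Lemma 3 with $k=2$, averaged over the restricted votes, gives

$$\sum_{j>a}q_{aj}\le2(H_{m+1-a}-1)\operatorname{Swap}(P).$$

For $a=m$ this is trivial. Reversing both the votes and the numbering preserves inversions and their distances. So likewise $\sum_{i<a}q_{ia}\le2(H_a-1)\operatorname{Swap}(P)$, and the bound follows.

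For tightness, split the voters into two halves. The first half ranks $1,\dots,a-1$ on top, in order, and ranks $a,\dots,m$ according to the profile $Q_2$ from Theorem 3. The second half ranks $a+1,\dots,m$ at the bottom, in order, and ranks $1,\dots,a$ according to $Q_2$ with votes and numbering reversed. On a single candidate, $Q_2$ means the unique ranking.

Both halves have Borda order $1,\dots,m$, and no pair is inverted in both. Hence $\operatorname{Swap}(P)=s_2/2=1/4$. The average of $|v(a)-a|$ is $H_{m+1-a}-1$ in the first half and $H_a-1$ in the second, which gives equality. ∎

### A.3 Proof of Theorem 4

**Lower bounds.** Apply Lemma 2 to $f(d)=\eta/d^p$ for a small $\eta>0$. If some values are irrational, take arbitrarily close rational ones; this is allowed because $f$ is strictly decreasing and strictly convex. Then $\operatorname{Kem}(P_f)=\eta Z_p$, $X_{ij}\le(1+\eta)d$ and $B_{ij}\le(1+2\eta)d$. Consequently:

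- for $p=1$, we have $\operatorname{Sum}(P_f)\le2\eta$;
- for $p=2$, we have $\operatorname{Nash}(P_f)\le\eta(1+\eta)$;
- for every $p$, we have $\operatorname{Polar}_p(P_f)\le\eta(1+2\eta)^p$.

Letting $\eta\to0$ proves the three lower bounds.

**MaxSum.** Let $S=\operatorname{Sum}(P)>0$, $u_{ij}=d+x_j-x_i$ and $w_{ij}=1/\max(S,u_{ij})$. These weights are monotone, because the candidates are in Borda order. By Lemma 1,

$$\sum w_{ij}q_{ij}u_{ij}\le\sum w_{ij}\big(Y_{ij}+q_{ij}(x_j-x_i)\big)\le S\sum w_{ij}.$$

Since $Y_{ij}\le S$, we have $u_{ij}+2S\ge d+B_{ij}$. Hence

$$w_{ij}\le\frac1{u_{ij}+2S}+\frac{2S}{\max(S,u_{ij})^2}\le\frac14\Big(\frac1d+\frac1{B_{ij}}\Big)+\frac{2S}{\max(S,d)^2}.$$

By (4) and (5), $\sum w_{ij}\le Z_1/2+4m$. Now (2) with $t=S$ gives $\operatorname{Kem}(P)\le S(Z_1+9m)/2$.

**MaxNash.** Let $g=\sqrt{\operatorname{Nash}(P)}$; the case $g=0$ is trivial. From $X_{ij}\ge B_{ij}/2$ we get $Y_{ij}\le2g^2/B_{ij}$. By (1) and (5),

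$$\operatorname{Kem}(P)\le g^2\sum\frac2{d\,B_{ij}}\le g^2\sum\Big(\frac1{d^2}+\frac1{B_{ij}^2}\Big)\le2Z_2\,g^2 .$$

Also $Y_{ij}\le g$, so $Y_{ij}(g+B_{ij})\le3g^2$. By (5), $\sum(g+B_{ij})^{-2}\le m\sum_{d\ge1}(g+d)^{-2}\le m/g$. By (4), $\sum\max(2g,d)^{-2}\le m/g$. Inequality (3) with $t=2g$ and the Cauchy–Schwarz inequality now give

$$\operatorname{Kem}(P)\le mg+3g^2\sum\frac1{\max(2g,d)\,(g+B_{ij})}\le4mg .$$

**MaxPolar.** The expected swap distance between two independently drawn votes is $\sum2q_{ij}(1-q_{ij})$, so some vote has at most this average distance to the profile. Using (5),

$$\operatorname{Kem}(P)\le2\sum\min(q_{ij},1-q_{ij})\le2\operatorname{Polar}_p(P)\sum B_{ij}^{-p}\le2Z_p\operatorname{Polar}_p(P).\qquad∎$$
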